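\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The limits of post-stratification with many unobserved strata when the sample sizes are only approximately Poisson}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider estimating the average proportion in $n$ strata when many strata yield no observations. Greenshtein and Ritov showed that the Generalized Maximum Likelihood Estimator (GMLE) is consistent if the sample sizes are Poisson with positive, bounded means. We determine how far this extends to the counts that the Poisson law approximates. Individuals are observed independently, with unknown and unequal probabilities at most $\eps$, and the expected sample sizes lie in $[a,b]$, $0<a<b<\infty$.

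For every $\eps>0$ the average is no longer identified. When $b\ge 8(a+\eps)$, the largest width $\omega$ of the identified set satisfies
\[
\tau^{-a/\eps}\le 1/\omega\le \tau^{-a/\eps}+7,\qquad\text{where } \tau e^{\tau}=1/e,\quad \tau=0.278\ldots
\]
One inequality comes from a closed-form estimator, the other from two explicit populations that generate the same data. For fixed $a<b$, the minimax exponent of the Poisson model is retained when $\eps=o(\log\log n/\log n)$.

The Poisson GMLE is far less stable. When it is fitted over intensities in $[0,\bar b]$, $\bar b\ge b$, its worst asymptotic bias is $\exp\{-\Theta(\log(1/\eps)/\log\log(1/\eps))\}$ as $\eps\to0$. This exceeds every positive power of $\eps$, whereas the optimal bias is exponentially small in $1/\eps$.
\end{abstract}

\section{Introduction}

In this paper we ask how much must be known about the distribution of the sample sizes in order to estimate a population's average under a very fine stratification.

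The setup is that of Greenshtein and Ritov (2019), henceforth GR. Stratum $i$ has a proportion $p_i$, and it yields $K_i$ observations with $X_i\sim B(K_i,p_i)$ successes. Many of the $K_i$ are zero, and $p_i$ may be related in any way to the distribution of $K_i$. GR showed that if $K_i$ is Poisson with an unknown, positive and bounded mean, then the GMLE estimates the average of the $p_i$ consistently. They also showed that consistency fails for binomial $K_i$. See Greenshtein and Ritov (2022, 2026) for further developments, and Link (2003) for a related non-identifiability in capture--recapture.

For Poisson means in a known interval $[a,b]$, Ali (2026, Theorem 3.1) showed that the minimax root mean squared error is $\rho^{-(1+o(1))\ell(n)}$. Here and below,
\[
\rho=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad \ell(x)=\frac{\log x}{\log\log x}.
\]
Thus the problem is severely ill-posed even when the Poisson model is exact. All of these results assume that the law of $K_i$ belongs to a known parametric family.

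\subsection{Motivation: the counts behind the Poisson approximation.}

Suppose that individual $j$ of stratum $i$ is sampled and responds with probability $\pi_{ij}$, independently of the others. As GR point out, response probabilities need not be equal within a stratum. What the statistician does know is a bound $\pi_{ij}\le\eps$, for example the sampling fraction. In the survey that GR analyze this fraction is $1/1000$ per year.

Then $K_i$ is a sum of independent Bernoulli variables, with an unknown number of unknown parameters in each stratum. Its law is within $O(\eps)$ of a Poisson law. In a regular problem such an error would cause a bias of order $\eps$. Here the empty strata are recovered by extrapolation, and a small error may be greatly amplified. We show that the GMLE does amplify it, and that the amplification can be avoided. The unavoidable bias is in fact much smaller than $\eps$.

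\subsection{Main results and related work.}

Let $\tau=0.27846\ldots$ be the root of
\begin{equation}\label{eq:tau}
\tau=e^{-(1+\tau)}.
\end{equation}
Throughout, the expected sample sizes lie in $[a,b]$, where $0<a<b<\infty$.

\medskip\noindent{\bf The limit for all estimators.}
The estimator
\begin{equation}\label{eq:est}
\tilde p=\frac12+\frac1n\sum_{i:K_i>0}\Bigl\{1-\Bigl(1-\frac{1+\tau}{\eps}\Bigr)^{K_i}\Bigr\}\Bigl(\frac{X_i}{K_i}-\frac12\Bigr)
\end{equation}
has bias at most $\frac12\tau^{a/\eps}$. Conversely, if $b\ge8(a+\eps)$, there are two populations that generate the same data and whose averages differ by at least $1/(\tau^{-a/\eps}+7)$. This is Theorem \ref{thm:width}. The case $\eps=1$, where the probabilities are unrestricted, is included. There, independence alone improves the trivial bound $P(K_i=0)\le e^{-a}$ on the width to $e^{-(1+\tau)a}$, and to no better exponent.

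\medskip\noindent{\bf Triangular arrays.}
Fix $a,b$ and let $\eps=\eps_n$. Persistent estimation is possible if and only if $\eps_n\to0$. If $\eps_n\ell(n)\to0$, Ali's exponent remains valid in our larger model. If instead $\eps_n\to0$, $\eps_n\ell(n)\to\infty$ and $b>8a$, the minimax error is $(\frac12+o(1))\tau^{a/\eps_n}$. This is Theorem \ref{thm:array}.

\medskip\noindent{\bf The limit for the GMLE.}
Let the Poisson GMLE be fitted over intensities in a bounded interval $[0,\bar b]\supset[a,b]$. As $\eps\to0$, its worst asymptotic bias lies between $\rho^{-(3+o(1))\ell(1/\eps)}$ and $\rho^{-(2-o(1))\ell(1/\eps)}$. In particular it is $\eps^{o(1)}$. This is Theorem \ref{thm:gmle}.

\medskip
Several of our tools come from the literature on unseen species. Alternating weights go back to Goodman (1949) and Good and Toulmin (1956). For Chebyshev estimators see Wu and Yang (2019), and for the duality between linear estimators and two-point lower bounds see Polyanskiy and Wu (2019). Ali (2026) uses both in the Poisson version of our problem, together with the exchange of labels that appears in Lemma \ref{lem:basic}(ii). Our example was suggested by Hoeffding (1956), who showed that shifted binomials are extremal among Bernoulli sums with a given mean. The instability of the nonparametric MLE near intensity zero is known in species estimation; see Wang and Lindsay (2005), and also Mao and Lindsay (2007). In that problem the number of empty classes is unknown. In ours it is observed, and the GMLE is consistent when the model is exact.

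\section{Problem formulation and two approaches.}

For $0\le\eps\le1$, let $\cQ=\cQ(a,b,\eps)$ be the set of laws $Q$ on $\{0,1,\ldots\}$ with generating function
\[
\Phi_Q(z)=e^{\nu(z-1)}\prod_j(1-\pi_j+\pi_jz),\qquad \nu\ge0,\quad 0\le\pi_j\le\eps,\quad a\le\nu+\sum_j\pi_j\le b,
\]
where the product is finite. The Poisson factor is included so that $\eps=0$ is the Poisson scenario of GR. It is not needed for Theorem \ref{thm:width}; see Section \ref{sec:gen}. Comparing the coefficients of $\Phi_Q(1+t)$ and $e^{bt}$ gives
\begin{equation}\label{eq:tail}
Q(K\ge k)\le E_Q\binom Kk\le \frac{b^k}{k!}.
\end{equation}
We write $P_\lambda$ for the Poisson law and $\delta_x$ for a point mass.

A {\it population} is a distribution $G$ of $(Q,p)$ on $\cQ\times[0,1]$, and $\cG(a,b,\eps)$ is the set of all populations. The pairs $(Q_i,p_i)$ are iid from $G$. Given them, independently over $i$, $K_i\sim Q_i$ and $X_i\mid K_i\sim B(K_i,p_i)$. We observe $Y_i=(X_i,K_i)$, $i=1,\ldots,n$, with probability function $f_G$. The target is $p(G)=E_Gp$. Define
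\begin{align*}
\omega&=\sup\{p(G)-p(G'):\ G,G'\in\cG(a,b,\eps),\ f_G=f_{G'}\},\\
R_n&=\inf_T\ \sup_{G\in\cG(a,b,\eps)}\{E_G(T-p(G))^2\}^{1/2},
\end{align*}
where the infimum is over all estimators. Clearly $R_n\ge\omega/2$ for every $n$.

\subsection{Linear estimators.}

For a sequence $g$ with $g(0)=1$, put
\[
T_g=\frac12+\frac1n\sum_{i:K_i>0}\{1-g(K_i)\}\Bigl(\frac{X_i}{K_i}-\frac12\Bigr),\qquad
\beta(g)=\sup_{Q\in\cQ}|E_Qg|,\qquad V(g)=\sup_{Q\in\cQ}E_Qg^2 .
\]

\begin{lemma}\label{lem:basic}
(i) If $V(g)<\infty$, then $\omega\le\beta(g)$, and the root mean squared error of $T_g$ is at most $\frac12\beta(g)+\{1+V(g)^{1/2}\}/(2\sqrt n)$.

(ii) If $\delta_0=\sum_ic_iQ_i$, where $Q_i\in\cQ$ and $S=\sum_i|c_i|<\infty$, then $\omega\ge1/S$.
\end{lemma}

\begin{proof}
(i) Since $1-g(0)=0$,
\begin{equation}\label{eq:bias}
p(G)-E_GT_g=E_G\bigl[(p-\tfrac12)E_Qg\bigr].
\end{equation}
Hence the bias is at most $\beta(g)/2$, and $E_GT_g$ depends on $G$ only through $f_G$. Each summand is at most $|1-g(K_i)|/2$ in absolute value, which bounds the variance.

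(ii) Let $G$ put mass $|c_i|/S$ at $(Q_i,1\{c_i>0\})$, and let $G'$ put the same mass at $(Q_i,1\{c_i<0\})$. The law of $K$ is the same under both, and $X\in\{0,K\}$. For $k\ge1$ we have $f_G(k,k)-f_{G'}(k,k)=\sum_ic_iQ_i(k)/S=0$. Thus $f_G=f_{G'}$, while $p(G)-p(G')=\sum_ic_i/S=1/S$.
\end{proof}

\subsection{The Poisson GMLE.}

Fix $\bar b\in[b,\infty)$ and let $\Omega=[0,\bar b]\times[0,1]$. For a finite measure $H$ on $\Omega$, let
\[
f_H(x,k)=\int P_\lambda(k)\binom kxp^x(1-p)^{k-x}\,dH(\lambda,p).
\]
A GMLE $\hat G_n$ maximizes $\prod_if_H(Y_i)$ over distributions $H$ on $\Omega$ (Kiefer and Wolfowitz (1956)). The estimator of GR is $\hat p_n=E_{\hat G_n}p$.

Call $H$ a {\it projection} of $G$ if it maximizes $\Lambda(H)=\sum_yf_G(y)\log f_H(y)$ over distributions on $\Omega$. The following is standard.

\begin{lemma}\label{lem:proj}
Every $G\in\cG(a,b,\eps)$ has a projection. Almost surely, every weak limit point of every sequence of GMLEs is a projection.
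\end{lemma}

\begin{proof}
Each $f_H(y)$ is weakly continuous in $H$ and at most 1. So $\Lambda$ is upper semicontinuous on a compact set, and has a maximizer $H^*$. By \eqref{eq:tail}, $\Lambda$ is finite at the uniform distribution, hence also at $H^*$. Let $f_n$ be the empirical probability function. Almost surely $f_n\to f_G$ pointwise and $\sum f_n\log f_{H^*}\to\Lambda(H^*)$. If $\hat G_n\to H$ along a subsequence, then along it Fatou's lemma gives $\Lambda(H)\ge\limsup\sum f_n\log f_{\hat G_n}\ge\Lambda(H^*)$.
\end{proof}

\section{An example.}\label{sec:ex}

By Lemma \ref{lem:basic}(ii), we should write $\delta_0$ as a combination of admissible laws with small coefficients. Take $\eps=1$ and a mean $A>0$. For an integer $s$ with $0\le s<A$, let $Q_s$ be the law of $s+\mathrm{Poisson}(A-s)$. It describes a stratum in which $s$ individuals are certain to be observed, and many others are each unlikely to be. Put
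\[
c_s=(-1)^s\,\frac{A(A-s)^{s-1}e^{A-s}}{s!}.
\]
These are the coefficients in Abel's classical expansion of $e^{-Az}$ in powers of $ze^{-z}$, multiplied by $e^{A-s}$. The useful fact is that cutting the expansion at $s<A$ leaves a nonnegative remainder of bounded mass.

\begin{lemma}\label{lem:abel}
We have
\begin{equation}\label{eq:abel}
\sum_{0\le s<A}c_sQ_s=\delta_0+\sum_{k\ge A}r_k\delta_k,
\end{equation}
where $0\le r_k\le A^k/k!$ and $\sum_kr_k\le e$. Moreover, $\sum_s|c_s|\le\tau^{-A}+e$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:abel} gives the point $k$ the mass
\[
\frac A{k!}\sum_{0\le s<A}(-1)^s\binom ks(A-s)^{k-1}.
\]
For $k=0$ this is 1. Let $S_k$ be the sum of $k$ independent uniform variables on $(0,1)$, with $S_0=0$. Let $d_k(x)=P(x-1\le S_{k-1}<x)$ be its density. By the Irwin--Hall formula (Feller (1971), Section I.9), the mass at $k\ge1$ is $r_k=(A/k)d_k(A)$. It is nonnegative, and it vanishes for $k<A$. It is at most $A^k/k!$, because $d_k(x)\le x^{k-1}/(k-1)!$.

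Next, $\sum_kr_k\le\sum_kd_k(A)$, which is the expected number of the points $S_0,S_1,\ldots$ in $[A-1,A)$. Restarting at the first such point bounds this by $\sum_{k\ge0}P(S_k<1)=\sum_{k\ge0}1/k!=e$.

Finally, \eqref{eq:tau} gives
\[
\Phi_{Q_s}(-\tau)=(-\tau)^se^{-(1+\tau)(A-s)}=(-1)^s\tau^A .
\]
Evaluating the generating functions in \eqref{eq:abel} at $-\tau$, we obtain
\[
\tau^A\sum_s|c_s|=1+\sum_{k\ge A}r_k(-\tau)^k\le1+e\tau^A.\qedhere
\]
\end{proof}

For instance, when $A=2$ the identity reads
\[
e^2\,\mathrm{Poisson}(2)=\delta_0+2e\,\{1+\mathrm{Poisson}(1)\}+\sum_{k\ge3}\frac{2^k-2k}{k!}\,\delta_k .
\]
So strata with Poisson(2) sample sizes produce the same nonzero counts as a certain mixture of strata that are never empty. If one kind has $p=1$ and the other has $p=0$, the data cannot reveal to which kind the empty strata belong.

\section{Theoretical and asymptotic results.}

\subsection{A fixed bound $\eps$.}

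\begin{theorem}\label{thm:width}
Let $0<a<b<\infty$, $0<\eps\le1$ and $z_\eps=1-(1+\tau)/\eps$.

(i) We have $\rho^{-\lceil b/\eps\rceil}\le\omega\le\tau^{a/\eps}$. On $\cG(a,b,\eps)$, the estimator \eqref{eq:est} has bias at most $\frac12\tau^{a/\eps}$, and root mean squared error at most $\frac12\tau^{a/\eps}+e^{bz_\eps^2/2}/\sqrt n$.

(ii) If $b\ge8(a+\eps)$, then
\[
\tau^{-a/\eps}\le\frac1\omega\le\tau^{-a/\eps}+7 .
\]
\end{theorem}

\begin{proof}
(i) For $0\le x\le1$ we have $1-(1+\tau)x\le e^{-(1+\tau)x}=\tau^x$, and also $(1+\tau)x-1\le\tau\le\tau^x$. Hence $g(k)=z_\eps^k$ satisfies
\[
|E_Qg|=e^{-(1+\tau)\nu/\eps}\prod_j\Bigl|1-(1+\tau)\frac{\pi_j}\eps\Bigr|\le\tau^{(\nu+\sum_j\pi_j)/\eps}\le\tau^{a/\eps}.
\]
By \eqref{eq:tail}, $V(g)\le e^{bz_\eps^2}$. Since $\tilde p=T_g$, the upper bounds follow from Lemma \ref{lem:basic}(i) and \eqref{eq:bias}.

For the lower bound, let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$, and let $x(\lambda)=(a+b-2\lambda)/(b-a)$. Then $x(0)=(\rho+\rho^{-1})/2$, so $\rho^N/2\le\mathsf T_N(x(0))\le\rho^N$. Take $N=\lceil b/\eps\rceil$. The law $B(N,\lambda/N)$ belongs to $\cQ$ for $\lambda\in[a,b]$. It is a polynomial of degree $N$ in $\lambda$, equal to $\delta_0$ at $\lambda=0$. Apply Lagrange's formula at $\lambda=0$, with nodes at the $N+1$ extrema of $\mathsf T_N(x(\lambda))$ in $[a,b]$. The coefficients alternate in sign, so their absolute values sum to $\mathsf T_N(x(0))$. Lemma \ref{lem:basic}(ii) gives $\omega\ge\rho^{-N}$.

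(ii) Put $A=a/\eps$ and $m=\lceil A\rceil$, so that $b/\eps\ge8m$. Thinning, that is, the substitution $z\mapsto1-\eps+\eps z$, is linear, fixes $\delta_0$, and maps $\cQ(A,8m,1)$ into $\cQ(a,b,\eps)$. It therefore suffices to represent $\delta_0$ by laws in $\cQ(A,8m,1)$, with $S\le\tau^{-A}+7$.

In \eqref{eq:abel}, the laws $Q_s$, and the laws $\delta_k$ with $A\le k\le8m$, belong to this class. For $k=m+j$ with $j>7m$, put $\pi=7m/j$ and expand
\[
z^{m+j}=\pi^{-j}\sum_{i=0}^j\binom ji(\pi-1)^{j-i}\,z^m(1-\pi+\pi z)^i .
\]
This expresses $\delta_k$ through the laws of $m+B(i,\pi)$, whose means lie in $[m,8m]$. The absolute values of the coefficients sum to at most $(2/\pi)^j=(2j/(7m))^j$. Also $r_k\le(em/k)^k\le(em/j)^j$. So the terms with $k>8m$ contribute at most $\sum_{j\ge8}(2e/7)^j<1$ to $S$. By Lemma \ref{lem:abel},
\[
S\le(\tau^{-A}+e)+e+1<\tau^{-A}+7.\qedhere
\]
\end{proof}

\noindent{\bf Remark.} Some condition on $b$ is needed in (ii), although the constant 8 is not optimized. Indeed, the choice $g(k)=1-2k/(a+b)$ shows that $\omega\le(b-a)/(b+a)$, which tends to zero as $b\downarrow a$.

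\subsection{Persistence.}

In this subsection $a$ and $b$ are fixed and $\eps=\eps_n$. An estimator is persistent if its error tends to zero in probability along every sequence $G_n\in\cG(a,b,\eps_n)$; see GR and Greenshtein and Ritov (2004). Since the target lies in $[0,1]$, such an estimator exists if and only if $R_n\to0$.

From now on, $C$ and $c$ denote positive constants that depend only on $a,b,\bar b$ and may change from line to line. Let $U$ be the uniform distribution on $[a,b]$. The next lemma is a standard type of moment matching, and it will also be used for the GMLE.

\begin{lemma}\label{lem:chi}
There is a constant $c_*>0$, depending only on $a$ and $b$, such that for each $L\ge1$ some function $\chi_L$ on $[a,b]$ with $|\chi_L|\le\frac12$ satisfies
\[
\int\chi_L(\lambda)P_\lambda(0)\,dU=M_L:=c_*\rho^{-L},\qquad \int\chi_L(\lambda)P_\lambda(k)\,dU=0\quad(1\le k\le L).
\]
\end{lemma}

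\begin{proof}
Write $x(\lambda)=\cos\theta$ with $0\le\theta\le\pi$. Then $dU=\frac12\sin\theta\,d\theta$ and $\lambda=\frac{b-a}2(x(0)-\cos\theta)$. Take $\chi_L(\lambda)=\frac a{2\lambda}e^{\lambda-b}\sin((L+1)\theta)$. For $1\le k\le L$, the function $\lambda^{k-1}\sin\theta$ is a sine polynomial of degree at most $L$, so the integral vanishes. For $k=0$ use the expansion $\sin\theta/(x(0)-\cos\theta)=2\sum_{j\ge1}\rho^{-j}\sin j\theta$.
\end{proof}

\begin{theorem}\label{thm:array}
Fix $0<a<b<\infty$ and let $\eps_n\in(0,1]$.

(i) $R_n\to0$ if and only if $\eps_n\to0$.

(ii) If $\eps_n\ell(n)\to0$, then $R_n=\rho^{-(1+o(1))\ell(n)}$. This is attained by an estimator that does not use $\eps_n$.

(iii) If $\eps_n\to0$, $\eps_n\ell(n)\to\infty$ and $b>8a$, then $R_n=(\frac12+o(1))\tau^{a/\eps_n}$.
\end{theorem}

\begin{proof}
(i) Necessity follows from the lower bound in Theorem \ref{thm:width}(i). For sufficiency, apply the risk bound there with $\eps=\max\{\eps_n,(\log n)^{-1/4}\}$.

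(ii) {\it Upper bound.} Let $L=\lfloor\ell(n)\rfloor$, $q(\lambda)=\mathsf T_L(x(\lambda))/\mathsf T_L(x(0))$ and $g(k)=q^{(k)}(0)$. For a Poisson law, $E_{P_\lambda}g=e^{-\lambda}q(\lambda)$. We must control $E_Qg$ for the other laws in $\cQ$.

We may assume $\eps\le\frac12$. Put $o_j=\pi_j/(1-\pi_j)$ and $\mu=\nu+\sum_jo_j\in[a,b/(1-\eps)]$. Then
\[
\Phi_Q(z)=Q(0)e^{\mu z}\Psi(z),\qquad \Psi(z)=\prod_j(1+o_jz)e^{-o_jz}=\sum_{i\ge0}\psi_iz^i .
\]
Substitute $d/d\lambda$ for $z$, apply both sides to the polynomial $q$, and evaluate at $0$. By Taylor's formula,
\[
E_Qg=Q(0)\sum_{i=0}^L\psi_i\,q^{(i)}(\mu).
\]
For complex $y$ we have $|(1+y)e^{-y}|^2=(1+2\,\mathrm{Re}\,y+|y|^2)e^{-2\mathrm{Re}\,y}\le e^{|y|^2}$. Since $\sum_jo_j^2\le4\eps b$, it follows that $|\Psi(z)|\le e^{2\eps b|z|^2}$. Cauchy's estimate gives $|\psi_i|\le(4e\eps b/i)^{i/2}$ for $i\ge1$, and $\psi_0=1$.

Fix $t>0$. Let $\|q\|_t$ be the maximum of $|q|$ over the complex points within distance $2t$ of $[a,b]$. For large $n$ the point $\mu$ is within $t$ of $[a,b]$, so $|q^{(i)}(\mu)|\le(i/t)^i\|q\|_t$. Since $\eps L\to0$, for large $n$ we have
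\[
\beta(g)\le\|q\|_t\sum_{i=0}^L\bigl(4e\eps bL/t^2\bigr)^{i/2}\le2\|q\|_t .
\]
The formula $\mathsf T_L(\frac12(y+y^{-1}))=\frac12(y^L+y^{-L})$ gives $\|q\|_t\le2(\rho_t/\rho)^L$, where $\rho_t\to1$ as $t\to0$. Hence $\beta(g)\le\rho^{-(1-o(1))L}$.

Cauchy's estimate on the unit circle gives $|g(k)|\le C^Lk!$, and $g(k)=0$ for $k>L$. So $V(g)\le C^LL!$ by \eqref{eq:tail}. Thus $V(g)/n\le\exp\{-\ell(n)\log\log\log n+O(\ell(n))\}$, which is negligible. Apply Lemma \ref{lem:basic}(i).

{\it Lower bound.} This is the Poisson bound of Ali (2026); we include a short proof. Under $G_\pm$ let $Q=P_\lambda$ with $\lambda\sim U$, and let $p\in\{0,1\}$ with $P(p=1\mid\lambda)=(1\pm\chi_L(\lambda))/2$. The two laws of $Y$ agree on $\{K\le L\}$. By \eqref{eq:tail}, the complement has probability at most
\begin{equation}\label{eq:eta}
\eta_L=b^{L+1}/(L+1)!\,.
\end{equation}
Also $p(G_+)-p(G_-)=\int\chi_L\,dU\ge M_L-\eta_L$. For $L=\lceil(1+\gamma)\ell(n)\rceil$ with any fixed $\gamma>0$, we have $n\eta_L\to0$. The two samples are then asymptotically indistinguishable, and $R_n\ge cM_L$ for large $n$.

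(iii) The lower bound follows from Theorem \ref{thm:width}(ii). For the upper bound take $g(k)=z_\eps^k1\{k\le L\}$ with $L=\lceil2e^2b/\eps\rceil$. Since $|z_\eps|\le2/\eps$, the truncation changes $E_Qg$ by at most
\[
\sum_{k>L}\frac{(2b/\eps)^k}{k!}\le\sum_{k>L}e^{-k}=o(\tau^{a/\eps}).
\]
Since $1/\eps=o(\ell(n))$, we have $|g|\le(2/\eps)^L=n^{o(1)}$ and $\tau^{a/\eps}=n^{-o(1)}$. So the variance term in Lemma \ref{lem:basic}(i) is negligible.
\end{proof}

\subsection{The bias of the Poisson GMLE.}

\begin{theorem}\label{thm:gmle}
Fix $0<a<b\le\bar b<\infty$. The following hold for all small $\eps>0$, with $o(1)$ terms that tend to zero as $\eps\to0$ and otherwise depend only on $a,b,\bar b$.

(i) There is $G_\eps\in\cG(a,b,\eps)$ under which, almost surely, every sequence of GMLEs on $\Omega$ satisfies
\[
\liminf_{n\to\infty}\,\{\hat p_n-p(G_\eps)\}\ge\rho^{-(3+o(1))\ell(1/\eps)}.
\]

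(ii) Under every $G\in\cG(a,b,\eps)$, almost surely, every sequence of GMLEs on $\Omega$ satisfies
\[
\limsup_{n\to\infty}\,|\hat p_n-p(G)|\le\rho^{-(2-o(1))\ell(1/\eps)}.
\]
\end{theorem}

The population in (i) has two types of strata. Those with $p=0$ have Poisson sample sizes, with intensities uniform on $[a,b]$. Those with $p=1$ have binomial sample sizes, except for a fraction of order $\eps$ whose sizes are Poisson$(a)$.

The idea is as follows. Binomial counts are slightly underdispersed, and the Poisson fit compensates by moving the rare component toward intensity zero. There it needs a much larger mass to produce its singletons, so it claims many of the empty strata. By Lemma \ref{lem:chi}, the strata with $p=0$ can give these up at almost no cost in likelihood.

We first solve the linearized problem. Let $\lambda_*=(a+b)/2$ and $P_*=P_{\lambda_*}$. For sequences $x,y$ indexed by $k\ge1$, write
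\[
\ip xy=\sum_{k\ge1}P_*(k)x(k)y(k),\qquad \cD_x(\lambda)=\sum_{k\ge1}x(k)\frac{\lambda^k}{k!}.
\]
Note that $x$ is orthogonal to the affine sequences if and only if $\cD_x(\lambda_*)=\cD_x'(\lambda_*)=0$.

\begin{lemma}\label{lem:lin}
There are $w>0$, $\alpha>0$ and a sequence $u(k)=O(k^2)$ such that, with $\sigma(k)=w(a/\lambda_*)^k-\binom k2$:

(a) $u(1)=0$, $u(2)>0$, and $u$ is orthogonal to the affine sequences;

(b) $\sigma(k)+u(k)-\alpha1\{k=1\}$ is affine in $k\ge1$;

(c) $\cD_u\ge0$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
From each of the strictly convex functions $x(x-1)/2$ and $(a/\lambda_*)^x$, subtract its affine least squares fit on $\{2,3,\ldots\}$ with weights $P_*$. Call the results $e_1$ and $e_2$; they are functions on the real line. A nonzero sequence orthogonal to the affine ones changes sign at least twice. By convexity, $e_1$ and $e_2$ therefore have the sign pattern $+,-,+$ on $\{2,3,\ldots\}$, and $e_1(2),e_2(2)>0$.

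For $w>0$ put $E_w=e_1-we_2$. Then $E_w'''>0$, so $E_w$ has at most three real zeros. Also $E_w(x)\to-\infty$ as $x\to-\infty$. At $w_*=e_1(2)/e_2(2)$ we have $E_{w_*}(2)=0$. The two required sign changes then occur on $\{3,4,\ldots\}$, and they account for the other two zeros. Hence $E_{w_*}(1)<0$.

Fix $w$ slightly smaller than $w_*$, so that $E_w(1)<0<E_w(2)$. Set $u(1)=0$, $u(k)=E_w(k)$ for $k\ge2$, and $\alpha=-E_w(1)$. Then (a) and (b) hold.

One zero of $E_w$ lies in $(1,2)$, so $u$ changes sign at most twice. By Descartes' rule for power series (P\'olya and Szeg\H o (1976), Part V, Chapter 1), the entire function $\cD_u$ has at most two positive zeros, counted with multiplicity. Both are at $\lambda_*$. Since $u(2)>0$, (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gmle}(i)]
Let $N=\lceil b/\eps\rceil$, and take $w,\alpha,u,\sigma$ from Lemma \ref{lem:lin}. Consider the following three groups of strata:
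\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$p$ & law of $K$ & weight\\
\hline\hline
$0$ & $P_\lambda$, $\lambda\sim U$ & $1$\\
$1$ & $B(N,\lambda_*/(N+\lambda_*))$ & $e^{-\lambda_*}(1+\lambda_*/N)^N$\\
$1$ & $P_a$ & $we^{a-\lambda_*}/N$\\
\hline
\end{tabular}
\end{center}
The total weight $Z$ tends to 2. Dividing by $Z$ defines $G_\eps$, which belongs to $\cG(a,b,\eps)$ for small $\eps$. We work with the undivided weights. The strata with $p=0$ and with $p=1$ give the event $K=k$ the masses
\[
f_0(k)=\int P_\lambda(k)\,dU,\qquad
f_1(k)=P_*(k)\Bigl\{\prod_{j<k}\Bigl(1-\frac jN\Bigr)+\frac wN\Bigl(\frac a{\lambda_*}\Bigr)^k\Bigr\}=:P_*(k)\Bigl\{1+\frac{\sigma_N(k)}N\Bigr\}.
\]
Here $\sigma_N\to\sigma$ pointwise, and $|\sigma_N(k)|\le w+\binom k2$.

Let $H$ be $Z$ times a projection of $G_\eps$, and let $\Delta=\int p\,dH-Zp(G_\eps)$. Fix $\gamma>0$ and put $L=\lceil(3+\gamma)\ell(N)\rceil$. We shall show that, for all large $N$, every such $H$ has
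\begin{equation}\label{eq:claim}
\Delta>M_L/2 .
\end{equation}
Since $\gamma$ is arbitrary, (i) then follows from Lemma \ref{lem:proj}. Suppose that \eqref{eq:claim} fails along a sequence $N\to\infty$.

\medskip\noindent{\it Step 1. Optimality conditions.}
Replace each point $(\lambda,p)$ of $H$ by $p\delta_{(\lambda,1)}+(1-p)\delta_{(\lambda,0)}$. This preserves $\Delta$ and the total mass. It does not decrease $f_H(x,k)$ for $x\in\{0,k\}$, and these are the only outcomes that occur. So we may assume that $H=\mu_0\otimes\delta_0+\mu_1\otimes\delta_1$.

Put $h_j(k)=\int P_\lambda(k)\,d\mu_j$, $f_\emptyset=f_0(0)+f_1(0)$ and $h_\emptyset=h_0(0)+h_1(0)$. Let $\iota(f,h)=f\log(f/h)-f+h$. The pair $(\mu_0,\mu_1)$ minimizes
\[
I=\iota(f_\emptyset,h_\emptyset)+\sum_{j=0,1}\sum_{k\ge1}\iota(f_j(k),h_j(k))
\]
over all pairs of finite measures on $[0,\bar b]$, because the best rescaling of any pair has total mass $Z$.

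We have $(\sqrt f-\sqrt h)^2\le\iota(f,h)\le(f-h)^2/h$. Comparison with the pair $(U,\delta_{\lambda_*})$ gives $I\le C/N^2$, and hence
\begin{equation}\label{eq:hell}
\sum_{k\ge1}\Bigl(\sqrt{f_j(k)}-\sqrt{h_j(k)}\Bigr)^2\le C/N^2,\qquad j=0,1.
\end{equation}
In particular $\sum_{k\ge1}|f_0(k)-h_0(k)|\le C/N$. Since $\mu_0$ has mass $1-\Delta$,
\begin{equation}\label{eq:zero}
h_0(0)=f_0(0)-\Delta+O(1/N).
\end{equation}

Define
\[
u_\emptyset=1-\frac{f_\emptyset}{h_\emptyset},\qquad D_j(\lambda)=u_\emptyset+\sum_{k\ge1}\Bigl(1-\frac{f_j(k)}{h_j(k)}\Bigr)\frac{\lambda^k}{k!}.
\]
By monotone convergence, the derivative of $I$ when mass is added to $\mu_j$ at $\lambda$ is $e^{-\lambda}D_j(\lambda)$. Also $\sum_j\int e^{-\lambda}D_j\,d\mu_j=Z-Z=0$. This gives the usual conditions (see Lindsay (1995)):
\begin{equation}\label{eq:kkt}
D_j\ge0\ \text{ on }[0,\bar b],\qquad D_j=0\quad\mu_j\text{-almost everywhere}.
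\end{equation}
In particular $u_\emptyset=D_j(0)\ge0$.

\medskip\noindent{\it Step 2. The strata with $p=0$ force $u_\emptyset=o(N^{-3})$.}
Let $d\mu'=(1-\chi_L)\,dU$ and $h'(k)=\int P_\lambda(k)\,d\mu'$. Then $h'(0)=f_0(0)-M_L$, and $h'(k)=f_0(k)$ for $1\le k\le L$. For all $k$, $|h'(k)-f_0(k)|\le f_0(k)/2$. With $\eta_L$ as in \eqref{eq:eta}, the convexity and nonnegativity of $\iota(f,\cdot)$ give
\begin{align*}
\eta_L\ge\sum_{k\ge1}\iota(f_0(k),h'(k))
&\ge\sum_{k\ge1}\Bigl(1-\frac{f_0(k)}{h_0(k)}\Bigr)\{h'(k)-h_0(k)\}\\
&=\int e^{-\lambda}D_0\,d(\mu'-\mu_0)+u_\emptyset\{h_0(0)-h'(0)\}\\
&\ge u_\emptyset\{M_L-\Delta-C/N\}.
\end{align*}
The last line uses \eqref{eq:kkt} and \eqref{eq:zero}. Now $\Delta\le M_L/2$, $M_L=N^{-o(1)}$ and $\eta_L=N^{-3-\gamma+o(1)}$. Therefore
\begin{equation}\label{eq:small}
0\le u_\emptyset=o(N^{-3}).
\end{equation}

\medskip\noindent{\it Step 3. Linearization for the strata with $p=1$.}
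For $k\ge1$ put
\[
u_N(k)=N\Bigl(1-\frac{f_1(k)}{h_1(k)}\Bigr),\qquad v_N(k)=N\Bigl(\frac{h_1(k)}{P_*(k)}-1\Bigr).
\]
Then $D_1=u_\emptyset+\cD_{u_N}/N$ and $u_N=(P_*/h_1)(v_N-\sigma_N)$.

By \eqref{eq:hell}, $h_1(k)\to P_*(k)$ for each $k\ge1$. H\"older's inequality gives $k!\,h_1(k)\ge h_1(1)^k/Z^{k-1}$. Hence $c^k\le k!\,h_1(k)\le C^k$, and \eqref{eq:hell} gives $|h_1(k)-f_1(k)|\le C^k/(N\sqrt{k!})$. It follows that
\begin{equation}\label{eq:dom}
|u_N(k)|+|v_N(k)|\le C^k\sqrt{k!}\,.
\end{equation}
Pass to a subsequence along which $u_N\to\tilde u$ pointwise. Then $v_N\to\tilde u+\sigma$ pointwise. By \eqref{eq:dom}, the entire functions $\cD_{u_N}$ and their derivatives converge, uniformly on compact sets, to $\cD_{\tilde u}$ and its derivatives. The same bound justifies each use of dominated convergence below. We show that $\tilde u=u$ by means of three inequalities.

First, \eqref{eq:kkt} and \eqref{eq:small} give $\cD_{\tilde u}\ge0$ on $[0,\bar b]$, so $\tilde u(1)\ge0$. Also, by \eqref{eq:kkt},
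\begin{equation}\label{eq:slack}
Nu_\emptyset h_1(0)+\sum_{k\ge1}u_N(k)h_1(k)=0 .
\end{equation}
In the limit this says that $\cD_{\tilde u}(\lambda_*)=0$. Thus $\lambda_*$ is an interior minimum of $\cD_{\tilde u}$, and $\tilde u$ is orthogonal to the affine sequences. By Lemma \ref{lem:lin}(b),
\begin{equation}\label{eq:A}
\ip{\tilde u}{u+\sigma}=\alpha P_*(1)\tilde u(1)\ge0 .
\end{equation}

Second, $D_1(\lambda_*)\ge0$ means that $Nu_\emptyset P_*(0)+\sum_{k\ge1}u_N(k)P_*(k)\ge0$. Subtracting this from \eqref{eq:slack} gives $\ip{u_N}{v_N}\le N^2u_\emptyset$, which tends to zero. Write $\ip{u_N}{v_N}=\ip{u_N}{v_N-\sigma_N}+\ip{u_N}{\sigma_N}$. The first sum has nonnegative terms. Fatou's lemma for it, and dominated convergence for the second, give
\begin{equation}\label{eq:B}
\ip{\tilde u}{\tilde u}<\infty,\qquad\ip{\tilde u}{\tilde u+\sigma}\le0 .
\end{equation}

Third, by Lemma \ref{lem:lin}(a) and (c), $\ip u{v_N}=N\int e^{-\lambda}\cD_u\,d\mu_1\ge0$. Hence
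\begin{equation}\label{eq:C}
\ip u{\tilde u+\sigma}\ge0 .
\end{equation}

By Lemma \ref{lem:lin}(a) and (b), $\ip u{u+\sigma}=0$. Together with \eqref{eq:A}--\eqref{eq:C} this gives
\[
\ip{\tilde u-u}{\tilde u-u}=\ip{\tilde u}{\tilde u+\sigma}-\ip{\tilde u}{u+\sigma}-\ip u{\tilde u+\sigma}+\ip u{u+\sigma}\le0 .
\]
Thus $\tilde u=u$.

\medskip\noindent{\it Step 4. The strata with $p=1$ force $u_\emptyset\ge cN^{-3}$.}
Since $\cD_u''(0)=u(2)>0$, there is a fixed $\zeta\in(0,\lambda_*)$ such that, for large $N$,
\begin{equation}\label{eq:convex}
D_1''\ge c/N\quad\text{on }[0,\zeta].
\end{equation}
The polynomial $W(\lambda)=\lambda(\lambda-\lambda_*)^2(\zeta-\lambda)$ equals $\cD_x$ for a finitely supported sequence $x$. This sequence is orthogonal to the affine ones, and $x(1)=\lambda_*^2\zeta$. Therefore
\[
N\int e^{-\lambda}W\,d\mu_1=\ip x{v_N}\longrightarrow\ip x{u+\sigma}=\alpha P_*(1)\lambda_*^2\zeta>0 .
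\]
Now $W\le0$ on $[\zeta,\infty)$, and $0\le W(\lambda)\le\lambda_*^2\zeta\lambda$ on $[0,\zeta]$. So $\int_{[0,\zeta]}\lambda\,d\mu_1\ge c/N$.

The mass of $\mu_1$ is at most $Z$, so $\mu_1$ has a support point $\lambda_0\in[c/N,\zeta]$. By \eqref{eq:kkt}, $D_1(\lambda_0)=D_1'(\lambda_0)=0$. Taylor's formula and \eqref{eq:convex} give
\[
u_\emptyset=D_1(0)\ge c\lambda_0^2/N\ge c/N^3 .
\]
This contradicts \eqref{eq:small}, and \eqref{eq:claim} is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gmle}(ii)]
Kontoyiannis, Harremo\"es and Johnson (2005) proved that the Kullback--Leibler divergence of a sum of independent Bernoulli$(\pi_j)$ variables from the Poisson law with the same mean is at most $(\sum_j\pi_j)^{-1}\sum_j\pi_j^3/(1-\pi_j)$. For $\eps\le\frac12$ this is at most $2\eps^2$.

Let $G^\circ$ be obtained from $G$ by replacing each $Q$ by the Poisson law with the same mean. It is a distribution on $\Omega$, and $p(G^\circ)=p(G)$. By data processing and convexity, the divergence of $f_G$ from $f_{G^\circ}$ is at most $2\eps^2$. The same is then true of its divergence from $f_H$, for any projection $H$. Hence $\|\sqrt{f_H}-\sqrt{f_{G^\circ}}\|_2\le3\eps$.

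Let $q(\lambda)=\mathsf T_L(x(\lambda))/\mathsf T_L(x(0))$ and $g(k)=(q^2)^{(k)}(0)$. Then $E_{P_\lambda}g=e^{-\lambda}q(\lambda)^2\ge0$ for every $\lambda\ge0$. As in \eqref{eq:bias}, every distribution $H'$ on $\Omega$ satisfies
\[
|E_{H'}p-E_{H'}T_g|\le\tfrac12E_{H'}g(K).
\]
As in the proof of Theorem \ref{thm:array}(ii), $E_{H'}g(K)^2\le C^L(2L)!$. By the Cauchy--Schwarz inequality, the expectations of $T_g$ and of $g(K)$ therefore differ between $H$ and $G^\circ$ by at most $\eps C^L\sqrt{(2L)!}$. Finally, $E_{G^\circ}g(K)\le4\rho^{-2L}$. Hence
\[
|E_Hp-p(G)|\le4\rho^{-2L}+\eps C^L\sqrt{(2L)!}\,.
\]
For $L=\lfloor(1-\gamma)\ell(1/\eps)\rfloor$ with any fixed $\gamma\in(0,1)$, the last term is $\eps^{\gamma+o(1)}$, which is negligible. Apply Lemma \ref{lem:proj}.
\end{proof}

\section{Generalizations and limitations.}\label{sec:gen}

\noindent{\bf Finite strata.}
Theorem \ref{thm:width} remains true if we require $\nu=0$, so that every $K_i$ is a finite sum of Bernoulli variables. Only the laws $Q_s$ of Section \ref{sec:ex} need to be changed. Replace $Q_s$ by the law of $s+B(J,(A-s)/J)$, and choose the coefficients so that the combination agrees with $\delta_0$ on $\{0,\ldots,m-1\}$, where $m=\lceil A\rceil$. This is a triangular system with a nonzero limiting diagonal. As $J\to\infty$, its solution tends to $(c_s)$, and the remainder at each $k\ge m$ tends to $r_k$. The absolute remainders are bounded, uniformly in large $J$, by a multiple of $k^mm^k/k!$. By dominated convergence, the bound $S<\tau^{-A}+7$ holds for large $J$.

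\medskip\noindent{\bf Non-binary variables.}
The upper bounds in Theorems \ref{thm:width} and \ref{thm:array} use only that $X_i/K_i\in[0,1]$ and that its conditional mean is $p_i$. So both theorems hold for measurements in $[0,1]$ that are iid within each stratum and independent of its sample size, with $p_i$ the stratum's mean.

\medskip\noindent{\bf Limitations.}
We have kept the assumption of GR that, within a stratum, being observed is unrelated to the outcome. The estimator \eqref{eq:est} is designed for bias, and its variance can be very large when $\eps$ is small relative to $n$; Theorem \ref{thm:array}(ii) covers that range. We have not determined the exact exponent of $\omega$ when $b\le8a$, nor that of $R_n$ when $\eps_n$ is of order $1/\ell(n)$.

Theorem \ref{thm:gmle} is asymptotic in $\eps$, and it leaves a gap between the constants 2 and 3. Its lower bound concerns the exact GMLE with intensities allowed to approach zero. It does not cover a GMLE confined to a fixed grid or to $\lambda\ge a$.

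\bigskip
\noindent{\bf\Large References}

\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.3em}}
\item Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.
\item Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\item Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. {\it Biometrika} {\bf 43}, 45--63.
\item Goodman, L. A. (1949). On the estimation of the number of classes in a population. {\it Ann. Math. Stat.} {\bf 20}, 572--579.
\item Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. {\it Bernoulli} {\bf 10}, 971--988.
\item Greenshtein, E. and Ritov, Y. (2019). Generalized maximum likelihood estimators and their applications to stratified sampling and post-stratification with many unobserved strata. arXiv:1909.09336.
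\item Greenshtein, E. and Ritov, Y. (2022). Generalized maximum likelihood estimation of the mean of parameters of mixtures. With applications to sampling and to observational studies. {\it Electron. J. Stat.} {\bf 16}, 5934--5954.
\item Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.
\item Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. {\it Ann. Math. Stat.} {\bf 27}, 713--721.
\item Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\it Ann. Math. Stat.} {\bf 27}, 887--906.
\item Kontoyiannis, I., Harremo\"es, P. and Johnson, O. (2005). Entropy and the law of small numbers. {\it IEEE Trans. Inform. Theory} {\bf 51}, 466--472.
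\item Lindsay, B. G. (1995). {\it Mixture Models: Theory, Geometry and Applications}. IMS, Hayward, CA.
\item Link, W. A. (2003). Nonidentifiability of population size from capture--recapture data with heterogeneous detection probabilities. {\it Biometrics} {\bf 59}, 1123--1130.
\item Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. {\it Ann. Stat.} {\bf 35}, 917--930.
\item P\'olya, G. and Szeg\H o, G. (1976). {\it Problems and Theorems in Analysis II}. Springer.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Wang, J.-P. Z. and Lindsay, B. G. (2005). A penalized nonparametric maximum likelihood approach to species richness estimation. {\it JASA} {\bf 100}, 942--959.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Ann. Stat.} {\bf 47}, 857--883.
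\end{list}

\end{document}
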